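# A SHORT PROOF THAT SYMMETRIC EQUIVALENCE QUERIES REQUIRE RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the main theorem of *Randomization Is Necessary for Learning from Symmetric Equivalence Queries*. On $n$ singletons with target reselection, that theorem gives an exact deterministic cost asymptotic to $\sqrt{\pi n/2}$ for cyclic rotations, an attained maximum of $\Theta(\sqrt n)$ over order mixtures, and a cost of $(n+3)/2$ for a suitable symmetric generator. Randomized learners need at most three expected queries. We derive all the deterministic claims from one formula for the value of the game. The bound for order mixtures then follows from pigeonhole and Markov's inequality, and attainment follows from semicontinuity. Rounding a uniform point to a surviving concept gives the version-consistent randomized bound and improves it from $3$ to $(3n-1)/(n+1)$. The proof needs no polyhedral inequality, Bellman equation, or minimax theorem.

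## 1 INTRODUCTION

A learner making equivalence queries proposes hypotheses until one is accepted, and receives a counterexample after each rejection (Angluin, 1988). Braverman et al. (2026) studied *symmetric* counterexample generators, which treat the query and the target alike. They showed that a randomized proper learner needs $O(d)$ expected queries on a finite class of Littlestone dimension $d$, and asked whether a deterministic learner can do the same.

Anonymous (2026), henceforth *the source paper*, showed that it cannot, already for $d=1$. We reprove all four parts of its title theorem (Theorem 3.1 there and here), without assuming any result from either paper.

**The organizing observation.** On singletons, a positive counterexample reveals the target. A deterministic learner is therefore essentially the sequence of queries it makes while the answers are negative. The worst-case cost of such a sequence is an explicit sum of products. Once that sum is written down, the deterministic claims need no further reasoning about the interaction.

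### 1.1 A COMPARISON OF PROOFS AND OUR CONTRIBUTIONS

Table 1: What each step uses. Numbers in the middle column refer to the source paper.

| Claim | Source paper | This paper |
|---|---|---|
| Exact values | Learner and environment analyzed for cyclic, then monotone, kernels (Lemma 3.2, Theorem C.2) | The same strategies, reduced to one pigeonhole step |
| $O(\sqrt n)$ for order mixtures | Sorted row sums on the linear-order polytope, concavity, and evaluation at vertices (Lemma 3.3) | Pigeonhole and Markov's inequality |
| Attainment | Bellman equation, solution and truncation of its self-loops, and continuity of the recursion (Propositions F.1, D.1) | An infimum of continuous functions |
| Version-consistent randomized bound | The general theorem of Braverman et al., proved by minimax | Rounding a uniform point |

**One formula for deterministic learning (Sections 3.1 and 3.2).** Lemma 3.2 expresses the value as an infimum over query sequences. To find a cheap sequence for an order mixture, it suffices to pick the point that is most often near the end of the order.

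**An explicit randomized learner (Section 3.3).** A single version-consistent rule works for all monotone kernels, and it need not know the kernel.

**A diagonal argument for fixed targets (Section 4).** The source paper also rules out dimension-only guarantees when the target is fixed. We obtain that conclusion by diagonalization. For completeness, we also include a proof of its sharp logarithmic form.

## 2 MODEL AND CONVENTIONS

### 2.1 Queries and targets

Let $n\ge2$ and $C_n=\{h_i:i\in\mathbb Z_n\}$, where $h_i(x)=\mathbf 1\{x=i\}$. We identify $h_i$ with the point $i$. The class has Littlestone dimension one, since a positive label leaves only one concept.

A point *survives* if its concept agrees with all counterexamples so far. Under *target reselection*, the environment picks a surviving target $i$ in each round. It knows the learner and the history, but not that round's random draws. The learner queries a point $j$, and the run ends if $j=i$. Otherwise the query is rejected with one of two answers:

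- the *positive* answer $(i,1)$, after which only $i$ survives;
- the *negative* answer $(j,0)$, which excludes only $j$.

Any point may be queried. A *version-consistent* learner queries only survivors. The query count $Q$ is one plus the number of rejections, and may be infinite.

### 2.2 Generators

A *two-point generator* is a matrix $q$, known to the learner. Given the history, query $j$ against target $i\ne j$ is answered positively with probability $q_{ji}$. The generator is *symmetric* if $q_{ji}+q_{ij}=1$. Let $D^{\rm res}(q)$ be the infimum over deterministic learners of the supremum of $\mathbb EQ$ over environments. Define $D^{\rm fix}(q)$ likewise for a target that never changes.

An *order mixture* draws a fresh total order from a distribution $\mu$ in each round and returns the earlier of the two points. Thus $q_{ji}=\Pr_\mu[i\prec j]$, and we write $D^{\rm res}(\mu)$ for the value.

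Put $d(j,i)=(i-j)\bmod n$. A *monotone kernel* is a generator $q_{ji}=\phi(d(j,i))$, where $\phi:\{1,\dots,n-1\}\to[0,1]$ is nondecreasing and $\phi(r)+\phi(n-r)=1$. Two examples matter.

- The *cyclic generator* has $\phi(r)=r/n$. It is the uniform mixture of the rotations $s\prec s+1\prec\dots\prec s-1$, since $i\prec j$ exactly when $s\in\{j+1,\dots,i\}$.
- The *threshold kernel* has $\phi(r)=0$, $1/2$, or $1$ according as $r<n/2$, $r=n/2$, or $r>n/2$.

## 3 THE SEPARATION UNDER TARGET RESELECTION

**Theorem 3.1 (Anonymous, 2026, with part 4 strengthened).** *The following hold on $C_n$ under target reselection.*

1. *For the cyclic generator, $D^{\rm res}$ equals*
$$D_n=1+\sum_{k=0}^{n-2}\prod_{r=1}^k\Big(1-\frac rn\Big)\sim\sqrt{\frac{\pi n}2},$$
*and a deterministic version-consistent learner achieves this value.*
2. *The supremum $M_n=\sup_\mu D^{\rm res}(\mu)$ over order mixtures is attained, and $D_n\le M_n<4\sqrt n+1$. Hence $M_n=\Theta(\sqrt n)$.*
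3. *For $n\ge3$, the threshold kernel has $D^{\rm res}=(n+3)/2$.*
4. *For every monotone kernel and every environment, querying uniformly until the target is hit or revealed gives $\mathbb EQ=(3n-1)/(n+1)<3$. A version-consistent randomized learner achieves $\mathbb EQ\le(3n-1)/(n+1)$.*

Parts 1 and 3 come from Proposition 3.3, part 2 from Proposition 3.5, and part 4 from Proposition 3.6. Appendix A contains the complete arguments.

### 3.1 THE COST OF A SCHEDULE

A *schedule* is a sequence $w=(j_1,j_2,\dots)$ of points, with repetitions allowed, that stops as soon as it contains $n-1$ distinct points. If this never happens, its length $|w|$ is infinite. Define

$$b_t=\min_{i\notin\{j_1,\dots,j_t\}}q_{j_ti},\qquad S_t=\prod_{s=1}^t(1-b_s),\qquad c(w)=1+\sum_{0\le t<|w|}S_t .$$

**Lemma 3.2 (Schedule formula).** *For every two-point generator, $D^{\rm res}(q)=\inf_w c(w)$. The infimum may be restricted to finite schedules.*

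*Proof idea.* The environment does best by choosing a target that attains $b_t$. Query $t+1$ is then rejected with probability $S_t$.

**Proposition 3.3 (Monotone kernels).** *For a monotone kernel, the schedule $(n-1,n-2,\dots,1)$ is optimal, and*
$$D^{\rm res}(q)=1+\sum_{k=0}^{n-2}\prod_{r=1}^k\big(1-\phi(r)\big).$$

*Proof idea.* The first $t-1$ queries cannot cover the $t$ successors of $j_t$, so $b_t\le\phi(t)$.

### 3.2 ARBITRARY ORDER MIXTURES

**Lemma 3.4 (A late point).** *For every order mixture and every integer $1\le k\le n$, some point $v$ satisfies $q_{vi}\ge k/(2n)$ for all but at most $2(k-1)$ points $i\ne v$.*

*Proof.* By pigeonhole, some $v$ is among the last $k$ points of the order with probability at least $k/n$. Call this event $E$. On $E$, at most $k-1$ points follow $v$, so
$$\sum_{i\ne v}\Pr[v\prec i\mid E]\le k-1 .$$
At most $2(k-1)$ of these terms exceed $1/2$. Every other $i$ has $q_{vi}\ge\Pr[E]\Pr[i\prec v\mid E]\ge k/(2n)$. □

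**Proposition 3.5 (The worst order mixture).** *Every order mixture has $D^{\rm res}(\mu)<4\sqrt n+1$, and some $\mu$ maximizes $D^{\rm res}(\mu)$.*

*Proof idea.* Query the exceptional points and then repeat $v$, with $k\approx\sqrt n$. For attainment, Lemma 3.2 makes the value upper semicontinuous.

### 3.3 ROUNDING A UNIFORM QUERY

Draw a fresh uniform $U\in\mathbb Z_n$ in each round. The *uniform learner* queries $U$, except that after a positive answer it queries the revealed target. The *rounded learner* queries the first survivor in the list $U,U-1,U-2,\dots$, so it is version-consistent.

**Proposition 3.6 (Rounding costs nothing).** *For every monotone kernel and every environment, $\mathbb EQ$ equals $(3n-1)/(n+1)$ for the uniform learner and is at most this for the rounded learner.*

*Proof idea.* Moving the query backward either hits the target or increases the forward distance to it.

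## 4 FIXED TARGETS: A DIAGONAL ARGUMENT

Both Braverman et al. (2026) and the source paper allow a generator to depend on the history, provided it is symmetric at each history. Dependence on the round number alone is enough to rule out a dimension-only guarantee.

**Proposition 4.1 (Diagonal target).** *For $n=3^k$, there is a known round-dependent symmetric generator on $C_n$ against which every deterministic learner needs at least $k+1$ queries for some fixed target.*

*Proof.* Name the points by vectors in $\mathbb Z_3^k$. In round $t\le k$, if the query and target differ in coordinate $t$, call them $x,y$ in the order that makes $y_t=x_t+1$, and return $x$. In all other cases, return the lexicographically smaller point. This rule is symmetric.

Let $x^1,\dots,x^k$ be the learner's first $k$ queries when every answer is negative. Fix the target $y$ with $y_t=x^t_t+1$ for all $t$. By induction on $t$, the learner queries $x^t\ne y$ in round $t$ and receives a negative answer. □

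For history-independent generators, the sharp result is the following. When $q$ is symmetric and $0/1$-valued, let $\delta(q)$ be the least size of a *dominating* set: a set $K$ such that each $i\notin K$ has $q_{ji}=1$ for some $j\in K$.

**Theorem 4.2 (Anonymous, 2026, Theorem 4.3).** *Every symmetric $0/1$ matrix satisfies $\delta(q)\le D^{\rm fix}(q)\le\delta(q)+1$. The supremum of $D^{\rm fix}(q)$ over all symmetric two-point generators is $(1+o(1))\log_2n$.*

Appendix B gives a proof along the original lines. We claim no simplification of this companion result.

## 5 RELATED WORK

**Equivalence queries.** Angluin and Dohrn (2017) and Bhatia (2021) obtain logarithmic bounds for random counterexamples. Braverman et al. (2026) handle every symmetric generator by solving a zero-sum game at each version space. Their theorem is far more general than Proposition 3.6, which replaces it only for the kernels in Theorem 3.1(4).

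**The source paper.** Anonymous (2026) gives the only earlier proof of Theorem 3.1 that we know. The two example kernels, the descending schedule, the nearby-successor adversary, and the uniform learner all come from there. So does the plan of clearing a few points and then repeating one query. Lemma 3.2 adapts that paper's fixed-target "main spine" (Proposition 4.1) and extends its permutation formula for version-consistent learners (Theorem 6.1) to repeated queries. Our contributions are this extension and its use for attainment, the conditioning argument of Lemma 3.4, the rounded learner, and the diagonal generator.

**Classical ingredients.** In voting terms, the point in Lemma 3.4 can be taken to be a $k$-approval winner for the reversed orders. Proposition 4.1 uses Cantor's diagonal method. The sum in $D_n$ is Ramanujan's $Q$-function without its last term, and its asymptotics are classical (see Flajolet et al., 1995). We derive the leading term directly.

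## 6 CONCLUSION

The separation theorem follows from one formula for query sequences, two counting arguments, and a rounding rule. The source paper also proves refinements outside that theorem, including lower-order terms of $D_n$ and the bound $\limsup M_n/\sqrt n\le2.216\ldots$. We do not reprove these.

## A PROOFS FOR SECTION 3

**Proof of Lemma 3.2.** Given $w$, follow it until it ends or an answer is not negative. Unless the run is over, exactly one point now survives, and we query it. After $t-1$ negative answers, the target is either $j_t$ or lies outside $\{j_1,\dots,j_t\}$. Answer $t$ is therefore negative with conditional probability at most $1-b_t$. So scheduled query $t+1$ is made with probability at most $S_t$, and $\mathbb EQ\le c(w)$.

Conversely, given a deterministic learner, let $w$ be the schedule it produces when fed only negative answers. (Define the learner arbitrarily on impossible histories.) While the answers are negative and $t\le|w|$, let the environment choose a target attaining $b_t$. This target survives and differs from $j_t$. For each $t<|w|$, with probability $S_t$ the first $t$ answers are negative and query $t+1$ is rejected. Hence $\mathbb EQ\ge c(w)$.

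Finally, let $w$ be infinite with $c(w)<\infty$, so that $S_T\to0$. Keep its first $T$ entries and complete them to a finite schedule using only new points. The result costs at most $c(w)+nS_T$, which tends to $c(w)$. □

**Proof of Proposition 3.3.** Every schedule has length at least $n-1$. For $t\le n-1$, the $t$ points $j_t+1,\dots,j_t+t$ differ from $j_t$, and one of them is not among $j_1,\dots,j_{t-1}$. Monotonicity gives $b_t\le\phi(t)$, so $c(w)$ is at least the stated value. For the schedule $j_t=n-t$, the unqueried points lie at forward distances $t,\dots,n-1$ from $j_t$. Thus $b_t=\phi(t)$ and equality holds. □

**Proof of Proposition 3.5.** Apply Lemma 3.4 with $k=\lceil\sqrt n\,\rceil$. List its $m\le2k-2$ exceptional points and then repeat $v$, stopping if $n-1$ distinct points have appeared. This schedule has $b_t\ge k/(2n)$ for $t>m$, so
$$c(w)\le1+m+\sum_{s\ge0}\Big(1-\frac k{2n}\Big)^s\le2k-1+\frac{2n}k<4\sqrt n+1 .$$

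For each finite $w$, the cost $c(w)$ is continuous in $\mu$. By Lemma 3.2, $D^{\rm res}(\mu)$ is an infimum of continuous functions, hence upper semicontinuous. It therefore attains its maximum on the compact simplex of distributions over the $n!$ orders. □

**Proof of Proposition 3.6.** Condition on an all-negative history and on the current target $i$. The distance $d(U,i)$ is uniform on $\{0,\dots,n-1\}$. The query $U$ is therefore rejected with probability $a=(n-1)/n$. Since $\phi(r)+\phi(n-r)=1$, it is answered negatively with probability
$$p=\frac1n\sum_{r=1}^{n-1}\big(1-\phi(r)\big)=\frac{n-1}{2n}.$$
The query after a positive answer is always accepted. So query $t+1$ is rejected with probability $p^ta$, and
$$\mathbb EQ=1+\frac a{1-p}=\frac{3n-1}{n+1}.$$

Now let $J$ be the rounded query. Since $i$ survives, the backward walk from $U$ cannot pass it. Hence either $J=i$, or $U\neq i$ and $d(J,i)\ge d(U,i)$. By monotonicity, the two conditional probabilities above are at most $a$ and $p$, and the same sum bounds $\mathbb EQ$. □

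**Proof of Theorem 3.1.** *Part 1.* Take $\phi(r)=r/n$ in Proposition 3.3. The optimal schedule has no repetitions, so its learner is version-consistent.

For the asymptotics, put $P_k=\prod_{r\le k}(1-r/n)$ for $k\le n-2$, and $P_k=0$ otherwise. Then $P_k\le e^{-k^2/(2n)}$ for all $k$, and $\ln P_k=-k^2/(2n)+o(1)$ when $k=O(\sqrt n)$. By dominated convergence,
$$\frac{D_n-2}{\sqrt n}=\int_0^\infty P_{\lceil x\sqrt n\rceil}\,dx\longrightarrow\int_0^\infty e^{-x^2/2}\,dx=\sqrt{\frac\pi2}.$$

*Part 2.* The cyclic generator is an order mixture, so $M_n\ge D_n$. Proposition 3.5 gives the rest.

*Part 3.* For the threshold kernel, the $k$th product in Proposition 3.3 is $1$ for $k<n/2$, is $1/2$ for $k=n/2$, and is $0$ otherwise. When $n\ge3$ we have $\lfloor n/2\rfloor\le n-2$, so all the nonzero terms occur. They sum to $(n+1)/2$ for either parity of $n$.

*Part 4* is Proposition 3.6. □

**Remark A.1 (The constant).** The theorem needs only $O(\sqrt n)$, but the source paper's bound $2\sqrt{2n}$ (its Proposition 3.4) also follows from Lemma 3.2. We restate its count. Let $f_v$ be the number of points after $v$. Every order has $\sum_v(k-f_v)_+=k(k+1)/2$, so some $v$ has $\mathbb E(k-f_v)_+\ge k(k+1)/(2n)$. Of any $k$ other points, at least $(k-f_v)_+$ precede $v$. Hence at most $k-1$ points have $q_{vi}<(k+1)/(2n)$. Clearing these and repeating $v$ costs at most $k+2n/(k+1)$, which is below $2\sqrt{2n}$ for $k=\lfloor\sqrt{2n}\rfloor$.

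## B PROOF OF THEOREM 4.2

**Domination.** Querying a dominating set hits or reveals the target, so $D^{\rm fix}\le\delta+1$. Conversely, the first $\delta-1$ queries on a learner's all-negative run do not dominate. Some fixed target therefore answers all of them negatively, so $D^{\rm fix}\ge\delta$.

**Lower bound (Erdős, 1963).** Choose a symmetric $0/1$ matrix by one fair coin per pair, and put $k=\lfloor\log_2n-3\log_2\log_2n\rfloor$. The probability that some $k$-set dominates is at most
$$n^k(1-2^{-k})^{n-k}\le\exp\big(k\ln n-(n-k)2^{-k}\big),$$
which is below one for large $n$. Thus some matrix has $\delta>k$.

**Upper bound (Anonymous, 2026, Theorem 4.2).** Set $q_{ii}=1$. Let $r_i$ be the probability that target $i$ answers all the queries chosen so far negatively. Let $W=\sum_ir_i$, which is initially $n$. A further query $j$ changes $W$ to $W_j=\sum_ir_i(1-q_{ji})$. By symmetry,
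$$\sum_jr_jW_j=\sum_{i<j}r_ir_j\le\frac{W^2}2,$$
so some $j$ has $W_j\le W/2$. Choose such a query in each round, and query the target once it is revealed. For every target,
$$\mathbb EQ\le1+\sum_{t\ge0}\min\{1,n2^{-t}\}\le\lceil\log_2n\rceil+3.\qquad\square$$
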